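\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\PD}{PD}
\DeclareMathOperator{\err}{err}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tphi}{\widetilde\phi}
\begin{document}

\title{The Exact Error Exponent of Tyler's M-estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n$ samples from an elliptical distribution on $\RR^p$, Tyler's M-estimator recovers the shape matrix to spectral error $\eps$ with failure probability $\exp(-\Omega(n\eps^2))$, provided $\eps$ is small and $n\gtrsim p/\eps^2$. Franks and Moitra proved this up to logarithmic factors, which Lau and Ramachandran removed. We determine the exponent itself as $p\to\infty$, uniformly in the sample size and the accuracy, and without requiring $\eps$ to be small. This gives the sample complexity to within a factor $1+o(1)$ at every confidence level. The exponent equals that of the sample covariance of Gaussian data, and when $n\eps^2\gg p$ no estimator has a better one.

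Tyler's estimator is not close to the sample covariance on events this rare, because a small cluster of nearly parallel samples can make it arbitrarily ill-conditioned. The core of the proof is a determinant inequality showing that such clusters are never the cheapest way to fail.
\end{abstract}

\section{Introduction}

Many procedures in multivariate statistics need the covariance matrix only up to a scalar. For heavy-tailed data the sample covariance is a poor guide even to this much. A standard remedy is to model the data as \emph{elliptical}, that is, as a linear image of a rotationally invariant vector, and to estimate the \emph{shape matrix} $\Sigma$. Tyler's M-estimator $\widehat\Sigma$ \cite{Tyl87} uses only the directions of the samples, so its law does not depend on how heavy the tails are. One would like to know exactly what this protection costs.

Franks and Moitra \cite{FM20} related the estimator to operator scaling. They showed that $n\ge Cp\log^2p/\eps^2$ samples give
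\begin{equation}\label{eq:d}
d(\widehat\Sigma):=\|I_p-\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}\|_{op}\le\eps
\end{equation}
except with probability $\exp(-\Omega(n\eps^2/\log^2p))$, where both matrices have trace $p$. Lau and Ramachandran \cite{LR25} removed both logarithms, and theirs is the best tail bound of this form that we know. Both results need $\eps$ to be below an unspecified constant. A second line of work \cite{Dum98,ZCS16,RKN23} shows that on \emph{typical} samples $\widehat\Sigma$ is close to a Gaussian sample covariance. Large deviations of estimators in fixed dimension are also a classical subject \cite{KK86}. In high dimension these results leave three things undetermined:
\begin{enumerate}
\item The true exponent of the failure probability, and hence the number of samples needed for a given accuracy and confidence.
\item The tail at errors that are not small, including when $n$ exceeds $p$ by only a constant factor.
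\item Whether some other estimator fails less often.
\end{enumerate}

We answer the first two, and the third when $n\eps^2\gg p$. As the shape is only defined up to scale, we begin with the scale-free form of \eqref{eq:d},
\[
\err(\widehat\Sigma):=\min_{c>0}\|I_p-c\,\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}\|_{op}\in[0,1).
\]
Define
\[
\eps_*=\frac{2\sqrt{np}}{n+p},\qquad
\cE(n,p,\eps)=\int_0^\eps\frac{\sqrt{((n+p)^2x^2-4np)_+}}{1-x^2}\,dx .
\]

\begin{thm}[Error exponent]\label{thm:main}
For every $\eta>0$ there is $p_0$ such that the following holds for $n>p\ge p_0$ and every elliptical distribution on $\RR^p$. If $\eps_*\le\eps\le1-\eta$, then
\[
e^{-\cE(n,p,\eps)-\eta n\eps^2}\le\Pr[\err(\widehat\Sigma)\ge\eps]\le e^{-\cE(n,p,\eps)+\eta n\eps^2}.
\]
If instead $\eps\le(1-\eta)\eps_*$ and $n\ge(1+\eta)p$, the probability is at least $1-\eta$.
\end{thm}

The exponent $\cE$ has order $n\eps^2$ once $\eps$ exceeds $\eps_*$ by a constant factor, so the two bounds match to first order. It is also the exponent of the sample covariance of Gaussian data (Theorem~\ref{thm:wishart}).

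\begin{cor}[Sample complexity]\label{cor:samples}
Let $n^*$ be the least integer such that $\Pr[\err(\widehat\Sigma)\ge\eps]\le\beta$ for all $n\ge n^*$. Let $n_0>p$ be the real solution of $\cE(n_0,p,\eps)=\log(1/\beta)$. For fixed $\eta>0$, we have $n^*/n_0\to1$ as $p\to\infty$, uniformly over $0<\eps\le1-\eta$ and $0<\beta\le1/2$.
\end{cor}

The formula interpolates between $p(1+\sqrt{1-\eps^2})^2/\eps^2$ samples when $\log(1/\beta)\ll p$ and $2\log(1/\beta)/\log\frac1{1-\eps^2}$ samples when $\log(1/\beta)\gg p$. In the metric \eqref{eq:d} the failure probability depends on $\Sigma$. We show that it is the Gaussian one for each $\Sigma$.

\begin{thm}[Trace normalization]\label{thm:trace}
Let $\widehat\Sigma_G$ be the sample covariance of $n$ draws from $N(0,\Sigma)$, rescaled to have trace $p$. For every $\eta>0$ there is $p_0$ such that for $p\ge p_0$, $\sqrt{p/n}\le\eps\le1/4$, and every elliptical distribution of shape $\Sigma$,
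\[
\tfrac12\Pr[d(\widehat\Sigma_G)\ge(1+\eta)\eps]\le\Pr[d(\widehat\Sigma)\ge\eps]\le e^{\eta n\eps^2}\Pr[d(\widehat\Sigma_G)\ge(1-\eta)\eps].
\]
\end{thm}

When $n\eps^2/p\to\infty$, the probability in Theorem~\ref{thm:main} is $(1-\eps^2)^{(1+o(1))n/2}$. A two-point argument in the style of \cite{Che52} shows that this is unbeatable, even for data known to be Gaussian.

\begin{thm}[Optimality]\label{thm:minimax}
Suppose $p\ge2$, $n\eps^2\to\infty$, and $\eps$ stays bounded away from $1$. For every estimator $\widetilde\Sigma$ there is a centered Gaussian distribution under which $\Pr[\err(\widetilde\Sigma)\ge\eps]\ge(1-\eps^2)^{(1+o(1))n/2}$.
\end{thm}

\begin{rem}[Error metric and dimension]
We always have $\err\le d\le2\err/(1-\err)$. So Theorem~\ref{thm:main} also bounds $\Pr[d(\widehat\Sigma)\ge\eps]$ for errors beyond $1/4$, with exponent $\cE(n,p,\eps/(2+\eps))$. The dimension must be large in Theorem~\ref{thm:main}, since for fixed $p$ the asymptotic variance of Tyler's estimator exceeds the Gaussian one by the factor $(p+2)/p$ \cite{Tyl87}. Our proof does not give an explicit $p_0$.
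\end{rem}

\section{Tyler's M-estimator and Wishart matrices}

\subsection{Elliptical distributions}

An elliptical vector has the form $u\Sigma^{1/2}v$. Here $v$ is uniform on the unit sphere, $u\neq0$ is an independent scalar, and $\Sigma$ lies in the set $\PD(p)$ of positive definite matrices and has trace $p$. Put $\gamma=p/n<1$. Tyler's M-estimator of vectors $v_1,\dots,v_n$ is the solution $T\in\PD(p)$ of
\begin{equation}\label{eq:tyler}
\gamma\sum_{i=1}^n\frac{v_iv_i^\top}{v_i^\top T^{-1}v_i}=T,\qquad\tr T=p.
\end{equation}
It exists and is unique for vectors in general position \cite{Tyl87}.

Let $X$ be a $p\times n$ standard Gaussian matrix with columns $x_i=r_iv_i$, where $|v_i|=1$. The radii $r_i$ are independent of the directions $v_i$. Let $T$ solve \eqref{eq:tyler} for these directions, and let $W=XX^\top/n$. Writing $\kappa$ for the condition number, set
\[
\rho(A)=\frac{\kappa(A)-1}{\kappa(A)+1},\qquad\rho_\Sigma(A)=\Big\|I_p-\frac{\tr\Sigma A}{p}A^{-1}\Big\|_{op}.
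\]
Both are scale invariant, and $\rho\le\rho_\Sigma\le\kappa-1$. By equivariance (\cite[Observation 3.1]{FM20}), $\err(\widehat\Sigma)$, $d(\widehat\Sigma)$ and $d(\widehat\Sigma_G)$ have the laws of $\rho(T)$, $\rho_\Sigma(T)$ and $\rho_\Sigma(W)$. The letter $f$ always denotes $\rho$ or $\rho_\Sigma$.

For matrices or scalars, write $A\approx_sA'$ if $e^{-s}A'\preceq A\preceq e^sA'$. In that case $\min\{f,1\}$ differs by $O(s)$ at $A$ and $A'$.

We use the following known results.
\begin{itemize}
\item \cite[Theorem 1.1]{LR25}: if $\eps\le c$ and $n\ge Cp/\eps^2$, then $\|T^{-1}-I_p\|_{op}\le\eps$ except with probability $e^{-cn\eps^2}$.
\item \cite[Theorem 2.3]{ZCS16}: if $p\to\infty$ and $\gamma$ has a limit in $(0,1)$, then $\|T-W\|_{op}\to0$ in probability.
\item \cite{DS01}: all singular values of $X$ are within $\sqrt p+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$.
\item \cite{Led01}: a function that is $1$-Lipschitz in Frobenius norm deviates from its mean by $t$ with probability at most $2e^{-cmt^2}$. One may take $m=1$ for $X$, $m=p$ for $(v_1,\dots,v_n)$, and $m=n$ for $Q=(nW)^{-1/2}X$.
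\item \cite{Mui82}: $Q$ is uniform among matrices with orthonormal rows and is independent of $W$.
\end{itemize}

\subsection{Clusters}

On events of probability $e^{-O(n)}$, the matrices $T$ and $W$ can be very different.

\begin{exa}\label{exa:cluster}
Let $n\ge2p$. With probability at least $(cs)^{3n}$, the first $\lceil2n/p\rceil$ directions are within distance $s$ of a fixed unit vector. This perturbs $W$ by $O(1)$ in norm and typically leaves $\kappa(W)$ bounded. However, it forces $\kappa(T)\ge1/(4s^2)$. Otherwise the corresponding vectors $u_i=T^{-1/2}v_i/|T^{-1/2}v_i|$ would be within $30^\circ$ of one line, contradicting $\gamma\sum_iu_iu_i^\top=I_p$.
\end{exa}

Thus clusters produce condition number $\kappa$ with probability $e^{-O(n\log\kappa)}$. This is the same order of exponent as the Gaussian tail, so the two mechanisms must be compared with exact constants.

\subsection{Technical contributions}

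By passing to subsequences, it suffices to prove our uniform statements along \emph{admissible sequences}. These have $p\to\infty$, $\gamma\to\gamma_\infty<1$, $\eps\to\eps_\infty<1$ and $\eps\ge\sqrt\gamma$, with $\Sigma$ varying arbitrarily. Note that $\eps_*\ge\sqrt\gamma$, and that $\eps_*\le1-\eta$ keeps $\gamma$ away from $1$. Write $\cE=\cE(n,p,\eps)$.

The first ingredient is the Gaussian benchmark. Versions in particular regimes appear in \cite{FHK08,PKV14,JL15}. We prove the uniform version in Appendix~\ref{app:wishart} by standard methods.

\begin{thm}\label{thm:wishart}
Along an admissible sequence, $\rho(W)/\eps_*\to1$ in probability and $\Pr[\rho(W)\ge\eps]\ge(1-\eps^2)^{n/2}$. If $\eps\ge\eps_*$, then $\Pr[\rho(W)\ge\eps]=e^{-\cE+o(n\eps^2)}$.
\end{thm}

When $\eps\to0$, clusters are too unlikely to matter and a linearization suffices.

\begin{thm}\label{thm:small}
Along an admissible sequence with $\eps_\infty=0$, for fixed $\delta,M>0$ we eventually have $T\approx_{\delta\eps}W$ except with probability $e^{-Mn\eps^2}$.
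\end{thm}

The main work is the remaining case.

\begin{thm}\label{thm:upper}
Consider an admissible sequence with $\eps_\infty>0$ and $\Pr[f(T)<\eps]\ge1/2$.
\begin{enumerate}
\item[(a)] If $f=\rho$, then $\Pr[f(T)\ge\eps]\le e^{-\cE+o(n)}$.
\item[(b)] If $f=\rho_\Sigma$ and $\eps\le1/4$, then $\Pr[f(T)\ge\eps]\le e^{o(n)}\Pr[f(W)\ge\eps-\delta]$ for each fixed $\delta>0$.
\end{enumerate}
\end{thm}

To describe the proof, define for $\gamma\in[0,1)$ and $x>0$
\[
R(x)=\sqrt{((x-1-\gamma)^2-4\gamma)_+},\quad
\Lambda(x)=\Big|\int_1^x\frac{R(y)}y\,dy\Big|,\quad
h(x)=\int_1^{\max\{x,1\}}\frac{(R(y)-1+\gamma)_+}y\,dy .
\]
An eigenvalue of $W$ at $x$ has probability about $e^{-n\Lambda(x)/2}$. We show that clusters improve this by at most a factor $e^{nh(x)/2}$. The next lemma says that this gain is of no use. Put $\cE_\gamma(\eps)=\int_0^\eps\sqrt{((1+\gamma)^2x^2-4\gamma)_+}\,(1-x^2)^{-1}dx$, so that $\cE=n\cE_\gamma(\eps)$.

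\begin{lem}\label{lem:rate}
We have $0\le h\le\Lambda$, and $h=0$ on $(0,2+2\gamma]$. Subject to $\frac{a-b}{a+b}\ge\eps$, the minimum of $(\Lambda-h)(a)+(\Lambda-h)(b)$ is $2\cE_\gamma(\eps)$. It is attained at $a,b=(1+\gamma)(1\pm\eps)$.
\end{lem}
\begin{proof}
On $(0,2+2\gamma]$ we have $R\le1-\gamma$. The derivative of $\Lambda-h$ with respect to $\log x$ is $\operatorname{sign}(x-1)\min\{R(x),1-\gamma\}$, which is nondecreasing. So $\Lambda-h$ is convex in $\log x$. Its slopes at $(1+\gamma)(1\pm\eps)$ are $\pm\sigma$ for some $\sigma\ge0$, and the constraint is a lower bound on $\log a-\log b$. Adding the two tangent line inequalities shows that these points are optimal. The substitutions $y=(1+\gamma)(1\pm x)$ give the value.
\end{proof}

\subsection{Organization of the paper}

Section~\ref{sec:samples} deduces the main results from the three theorems above. Section~\ref{sec:weights} shows that few samples can have unusual weights in \eqref{eq:tyler}, and Section~\ref{sec:ineq} proves the inequality that limits their effect. Section~\ref{sec:upper} combines the two to prove Theorem~\ref{thm:upper}. The appendices prove Theorems~\ref{thm:wishart} and~\ref{thm:small}.

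\section{Sample complexity bounds via the error exponent}\label{sec:samples}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:trace}]
Fix an admissible sequence and a small $\delta>0$. The matrix $Z=W^{-1/2}TW^{-1/2}$ is a multiple of Tyler's estimator for the columns of $Q$, so $\kappa(Z)$ is independent of $W$. Moreover $\log\kappa(Z)=o(\sqrt\gamma)$ in probability. If $\gamma_\infty=0$, this is Theorem~\ref{thm:small} with $\eps=\sqrt\gamma$. Otherwise it follows from \cite{ZCS16} and \cite{DS01}.

Since $T\approx_{\log\kappa(Z)}cW$ for some scalar $c$, Theorem~\ref{thm:wishart} gives $\rho(T)/\eps_*\to1$ in probability. This is the last assertion of Theorem~\ref{thm:main}. By independence we also get
\begin{equation}\label{eq:lower}
\Pr[f(T)\ge\eps]\ge(1-o(1))\Pr[f(W)\ge(1+\delta)\eps].
\end{equation}

For the upper bounds, we claim that unless Theorem~\ref{thm:upper} applies,
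\begin{equation}\label{eq:easy}
\Pr[f(T)\ge\eps]\le3\Pr[f(W)\ge(1-\delta)\eps].
\end{equation}
If $\Pr[f(T)<\eps]<1/2$, then the probability on the right is at least $1/2-o(1)$, and the claim follows. If $\eps_\infty=0$, it follows from Theorem~\ref{thm:small} and the bound $\Pr[f(W)\ge\eps]\ge(1-\eps^2)^{n/2}$.

Theorem~\ref{thm:trace} now follows from \eqref{eq:lower}, \eqref{eq:easy} and Theorem~\ref{thm:upper}(b). For Theorem~\ref{thm:main}, use Theorems~\ref{thm:wishart} and~\ref{thm:upper}(a) instead. Multiplying $\eps$ by $1\pm\delta$ changes $\cE$ by $O(\delta n\eps^2)$, and $\cE=0$ below $\eps_*$, so we may let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
Fix a small $\delta>0$ and let $n'\ge(1+\delta)n$. Since $\eps_*=1/\cosh(\frac12\log\frac np)$, passing from $n$ to $n'$ multiplies $\eps_*$ by at most $1-c(\delta)$, where $c(\delta)>0$. Also $\cE=(n+p)\int_0^\eps\sqrt{(x^2-\eps_*^2)_+}\,(1-x^2)^{-1}dx$. Hence, whenever $\eps\ge\eps_*(n)$,
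\[
\cE(n',p,\eps)-\cE(n,p,\eps)\ge\frac{n'-n}{n'+p}\,\cE(n',p,\eps)\ge c'(\delta)\,n'\eps^2 .
\]
Taking $n=n_0$ and applying Theorem~\ref{thm:main} gives $n^*\le\lceil(1+\delta)n_0\rceil$ for large $p$.

Next take $n'=n_0$ and $n=\lfloor n_0/(1+\delta)\rfloor$. If $\eps\ge\eps_*(n)$, the failure probability with $n$ samples exceeds $\beta$. If $\eps<\eps_*(n)$, the failure probability with $\lfloor n/(1+\delta)\rfloor$ samples tends to $1$. Here we use that $n_0/p$ is bounded away from $1$. In both cases $n^*\ge(1-O(\delta))n_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $t=\frac{1+\eps}{1-\eps}$, and consider the covariances $\diag(t,1,1,\dots,1)$ and $\diag(1,t,1,\dots,1)$. Their relative condition number is $t^2$, so no matrix has error less than $\eps$ for both. An estimator therefore yields a test between them. By symmetry and the Neyman--Pearson lemma, the larger of its two error probabilities is at least $\Pr[S'\ge tS]$, for independent $\chi^2_n$ variables $S,S'$. This is the probability that $(S'-S)/(S'+S)\ge\eps$. That ratio has density $c_n(1-z^2)^{n/2-1}$ with $c_n=\Theta(\sqrt n)$. Integrate over $[\eps,(1+\delta)\eps]$ and let $\delta\to0$ slowly.
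\end{proof}

\section{Few samples have unusual weights}\label{sec:weights}

From here to the end of Section~\ref{sec:upper} we work under the hypotheses of Theorem~\ref{thm:upper}. Fix $M=2-\log(1-\eps_\infty^2)$. Additive errors $O(e^{-Mn})$ are then negligible in both parts of that theorem. Implicit constants may depend on $\eps_\infty$ and $\gamma_\infty$. They do not depend on the small parameter $\delta$ used below, unless this is indicated.

\subsection{Reduction to well-conditioned solutions}

Call $A\in\PD(p)$ a \emph{near solution} if $\tr A=p$ and $\gamma\sum_iv_iv_i^\top/v_i^\top A^{-1}v_i\approx_{1/n}A$. Let $\Omega$ be the event that some near solution has $f(A)=\eps$. Such an $A$ has $\kappa(A)=O(1)$. The next proof interpolates between independent copies, as in the Maurey--Pisier argument \cite{Pis86}.

\begin{lem}\label{lem:cross}
$\Pr[f(T)\ge\eps]\le2(n^3+1)\Pr[\Omega]$.
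\end{lem}
\begin{proof}
Up to scale, the solutions of \eqref{eq:tyler} are the minimizers of $\sum_i\log v_i^\top A^{-1}v_i$ over $\det A=1$. This function is convex \cite{Wie12} and real analytic along geodesics. So if there are two solutions, there is a complete geodesic of solutions, along which $\rho$ tends to $1$.

If the solution is unique, the function is strictly larger on a small geodesic sphere around it, and this persists when the $v_i$ are perturbed. All minimizers then lie inside the sphere, so there is only one. Hence uniqueness is an open condition, under which $T$ is continuous.

Take independent samples $v(0)$ and $v(1)$. Join $v_i(0)$ to $v_i(1)$ by the shortest arc $v_i(\theta)$, traversed at constant speed. By rotation invariance, each $v(\theta)$ has the law of $v$. With probability at least $\frac12\Pr[f(T)\ge\eps]$, we have $f(T)<\eps$ at time $0$ and $f(T)\ge\eps$ at time $1$.

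On this event, consider the first time at which there is no longer a unique solution with $f<\eps$. By compactness, at that time there is a solution with $f\le\eps$. If it is unique, it has $f=\eps$. If not, we find a solution with $f=\eps$ along a geodesic of solutions. Since its condition number is $O(1)$, it is a near solution at the closest multiple of $n^{-3}$. A union bound over these times finishes the proof.
\end{proof}

\subsection{The size of the weights}

The \emph{leverage scores} of a $p\times n$ matrix are the diagonal entries of the projection onto its row space. Tyler's estimator corresponds to reweighting the columns so that these scores are equal; see \cite[Lemma 2.1]{ZCS16}. For $\xi\in\RR^n$ write $\Xi=\diag(\xi)$.

\begin{lem}\label{lem:weights}
For each $b>0$ there is $K$ such that, for large $p$, the following holds except with probability $e^{-2Mn}$. If $\sum_i\xi_i=0$, $\|\xi\|_\infty\le b$, and all leverage scores of $Xe^{\Xi/2}$ are $\approx_{1/n}\gamma$, then $\gamma|\xi|^2\le K$.
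\end{lem}
\begin{proof}
Let $P_s$ be the projection onto the row space of $Xe^{s\Xi/2}$, so that $P:=P_0=Q^\top Q$. The first two derivatives of $\log\det(Xe^{s\Xi}X^\top)$ are $\tr\Xi P_s$ and $\|(I-P_s)\Xi P_s\|_F^2$. With $D=e^{s\Xi/2}$ we have $DP=P_sDP$ and $(I-P)D^{-1}P_s=0$. Therefore
\[
(I-P)\Xi P=(I-P)D^{-1}\,(I-P_s)\Xi P_s\,DP .
\]
Put $\nu(\xi)=\|(I-P)\Xi P\|_F$. Integrating over $s\in[0,1]$ gives $e^{-2b}\nu(\xi)^2\le\tr\Xi(P_1-P)$. Since $P_{ii}\le e^{2b}(P_1)_{ii}=O(\gamma)$, Cauchy--Schwarz yields
\begin{equation}\label{eq:nu}
\nu(\xi)^2=O\big(\sqrt\gamma\,|\xi|\,(1+\Delta)\big),\qquad\Delta^2=\sum_i(\sqrt{P_{ii}}-\sqrt\gamma)^2 .
\end{equation}
The function $\Delta$ is $1$-Lipschitz in $Q$, and $\EE\Delta^2\le n\operatorname{Var}(P_{11})/\gamma\le2$. So $\Delta=O(1)$ except with probability $e^{-3Mn}$.

We now bound $\nu$ from below. Round $\xi$ to $\xi'\in p^{-1/2}\mathbb Z^n$. This changes both $\nu$ and $\sqrt\gamma|\xi|$ by at most $1$, and the average entry $\bar\xi'$ satisfies $\gamma n(\bar\xi')^2\le1$. We have
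\[
\nu(\xi')^2=\sum_{i<j}P_{ij}^2(\xi_i'-\xi_j')^2,\qquad\EE P_{ij}^2=\frac{\gamma(1-\gamma)n}{(n+2)(n-1)}.
\]
So $\EE\nu(\xi')^2\ge c\gamma|\xi'|^2$ for each such grid point with $\gamma|\xi'|^2\ge K_0\ge2$. Also $\nu(\xi')$ is $O(1)$-Lipschitz in $Q$. Thus $\nu(\xi')\ge c'\sqrt\gamma|\xi'|$ except with probability $2e^{-c''p|\xi'|^2}$.

Summed over these grid points, the failure probabilities total at most
\[
2e^{-c''K_0n/2}\Big(\sum_{m\in\mathbb Z}e^{-c''m^2/2}\Big)^n\le e^{-3Mn}
\]
for large $K_0$. Comparing with \eqref{eq:nu} bounds $\gamma|\xi|^2$.
\end{proof}

\begin{cor}\label{cor:weights}
We have $\Pr[\Omega]\le e^{o(n)}\Pr[\Omega']+e^{-Mn}$. Here $\Omega'$ is the event that $r_i^2\approx_{p^{-1/4}}p$ for all $i$, and that for some $\xi$ the matrices $Y=Xe^{\Xi/2}$ and $\widetilde W=YY^\top/n$ satisfy:
\begin{enumerate}
\item[(i)] $\|\xi\|_\infty=O(1)$ and $\gamma|\xi|^2=O(1)$;
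\item[(ii)] $\|\widetilde W^{\pm1}\|_{op}=O(1)$ and $f(\widetilde W)=\eps+O(1/n)$;
\item[(iii)] all leverage scores of $Y$ are $\approx_{1/n}\gamma$, and $\widetilde W\approx_{1/n}\gamma\sum_iv_iv_i^\top/v_i^\top\widetilde W^{-1}v_i$.
\end{enumerate}
\end{cor}
\begin{proof}
The condition on the radii is independent of $\Omega$ and has probability $(1-o(1))^n$. When it holds together with $\Omega$, let $A$ be the near solution. Set $e^{\xi_i}=cp/x_i^\top A^{-1}x_i$, with $c$ chosen so that $\sum_i\xi_i=0$. Then $\|\xi\|_\infty$ and $|\log c|$ are $O(1)$, and
\[
\widetilde W=c\gamma\sum_i\frac{v_iv_i^\top}{v_i^\top A^{-1}v_i}\approx_{1/n}cA .
\]
This gives (ii) and (iii), and Lemma~\ref{lem:weights} gives (i).
\end{proof}

To separate large coordinates from small ones we use the pigeonhole principle.

\begin{lem}\label{lem:split}
For $K>0$ and $0<\delta<1$ there is a finite set of thresholds $\tau\in(0,\delta]$ such that every vector $z$ with $|z|^2\le K$ satisfies $\sum_{\tau^3\le|z_j|<\tau}z_j^2\le\delta$ for one of them.
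\end{lem}
\begin{proof}
The thresholds $\delta^{3^l}$, for $0\le l\le\lceil K/\delta\rceil$, give disjoint windows.
\end{proof}

\section{A determinant inequality for clusters}\label{sec:ineq}

Let $\phi(x)=x-1-\log x$, and define
\[
H(x)=\begin{cases}x-1,&x\le2,\\1+\log(x/2),&x\ge2,\end{cases}\qquad
\tphi(x)=\begin{cases}\phi(x),&x\le2,\\\phi(2)+\log(x/2),&x\ge2.\end{cases}
\]
Put $g(x)=xe^{-H(x)}$ and $\psi=\phi-(1-\gamma)\tphi$. For $\gamma=0$ we have $\Lambda-h=\tphi$. Note that
\begin{equation}\label{eq:chi}
H(x)+\log(1-H(x)/x)\ge\tphi(x).
\end{equation}
Indeed, equality holds for $x\le2$, and for $x\ge2$ we have $H(x)\le x/2$.

\begin{lem}\label{lem:point}
For every positive definite $A$ and unit vector $u$,
\[
\log u^\top Au\ge u^\top H(A)u+\log u^\top g(A)u .
\]
\end{lem}
\begin{proof}
We first show that if $x>y>0$ and $D=H(x)-H(y)$, then
\begin{equation}\label{eq:ratio}
\frac xy\ge\frac{e^D-1}D\ge\frac D{1-e^{-D}}.
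\end{equation}
The second inequality is $4\sinh^2(D/2)\ge D^2$. For the first, if $x\le2$ then
\[
\frac xy=\frac1{1-D/x}\ge\sum_{j\ge0}(D/2)^j\ge\sum_{j\ge0}\frac{D^j}{(j+1)!}.
\]
As $x$ increases beyond $\max\{y,2\}$, the quantities $\log(x/y)$ and $D$ grow at the same rate. Since $\log\int_0^1e^{sD}ds$ has derivative less than $1$ in $D$, the inequality persists.

Now fix $m>0$ and let $d(x)=H(x)-H(m)$. Applying \eqref{eq:ratio} to the pair $x,m$, in either order, gives $\frac xm(1-e^{-d(x)})\ge d(x)$. Equivalently,
\[
H(x)-H(m)+g(x)/g(m)\le x/m .
\]
Take $m=u^\top Au$ and integrate against the spectral measure of $A$ at $u$. This gives $u^\top H(A)u-H(m)+u^\top g(A)u/g(m)\le1$. Finish with $\log t\le t-1$ and $H(m)+\log g(m)=\log m$.
\end{proof}

In the application of the next lemma, the left side is what $k$ samples gain from having free weights, and $J$ is the cost of their relative position.

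\begin{lem}\label{lem:det}
Let $0<\gamma<1$ and $0\le s\le1$. Let $B\in\PD(k)$ have spectrum in $[1/C,C]$, and let $u_1,\dots,u_k\in\RR^k$ satisfy $|u_i|^2\approx_s1$. Suppose that $F=\sum_iu_iu_i^\top$ and $F'=(I-\gamma F)/(1-\gamma)$ are positive definite, and put
\[
J=-\gamma\log\det F-(1-\gamma)\log\det F' .
\]
Then $\gamma\sum_i\phi(u_i^\top Bu_i)\le J+\tr\psi(B)+O_C(ks)$.
\end{lem}
\begin{proof}
Write $H=H(B)$. The matrix with entries $u_i^\top g(B)u_j$ has determinant $\det F\det g(B)$. Apply Lemma~\ref{lem:point} to each $u_i/|u_i|$, and then apply Hadamard's inequality to this matrix:
\[
\sum_i\log u_i^\top Bu_i\ge\tr HF+\log\det F+\log\det B-\tr H-O_C(ks).
\]
With $Z=B-H\succ0$, this rearranges to
\[
\sum_i\phi(u_i^\top Bu_i)\le\tr\phi(B)+\tr Z(F-I)-\log\det F+O_C(ks).
\]
Now $\gamma(F-I)=(1-\gamma)(I-F')$. Since $\tr ZF'\ge k+\log\det Z+\log\det F'$, we have
\[
\tr Z(I-F')\le\tr\phi(Z)-\log\det F'.
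\]
Finally $\phi(x-H(x))\le\phi(x)-\tphi(x)$ by \eqref{eq:chi}. Multiply the bound on $\sum_i\phi(u_i^\top Bu_i)$ by $\gamma$ and substitute.
\end{proof}

\section{The upper bound at constant error}\label{sec:upper}

By Lemma~\ref{lem:cross} and Corollary~\ref{cor:weights}, it suffices to bound $\Pr[\Omega']$. We fix a small $\delta>0$, let $p\to\infty$, and then let $\delta\to0$.

\subsection{Many samples per dimension}

\begin{proof}[Proof of Theorem~\ref{thm:upper} when $\gamma_\infty=0$]
We first approximate $\widetilde W$ by a finite rank perturbation of $I_p$. The matrices whose singular values are all within $2\sqrt p$ of $\sqrt n$ have Gaussian measure at least $1/2$. So, except with probability $e^{-2Mn}$, $X$ is within Frobenius distance $O(\sqrt n)$ of such a matrix. On $\Omega'$ we also have $\|Y-X\|_F^2=O(p|\xi|^2)=O(n)$. By Mirsky's inequality for singular values, the logarithms $z_j$ of the eigenvalues of $\widetilde W$ satisfy
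\[
\sum_{|z_j|>\gamma^{1/3}}z_j^2=O(1).
\]

Apply Lemma~\ref{lem:split} to these $z_j$ to get $\tau$. Replace the eigenvalues with $|z_j|<\tau^3$ by $1$. There are $O_\delta(1)$ other eigenvalues; round them and their eigenvectors to nets of mesh depending only on $\delta$. We obtain a matrix $A_0\approx_{2\tau^3}\widetilde W$ from a deterministic family of size $e^{O_\delta(p)}=e^{o(n)}$. Only $O_\delta(1)$ different spectra occur in this family.

Write $H=H(A_0)$. By the choice of $\tau$,
\[
\tau^3\tr|H|=O\Big(\tau^3\sum_{|z_j|\ge\tau^3}|z_j|\Big)=O(\delta+\tau^2)=O(\delta).
\]
Let $u_i=A_0^{-1/2}v_i/|A_0^{-1/2}v_i|$. By (iii), $\gamma\sum_iu_iu_i^\top\approx_{5\tau^3}I_p$. Hence
\begin{equation}\label{eq:chernoff}
\frac p2\sum_iu_i^\top Hu_i\ge\frac n2\big(\tr H-O(\delta)\big).
\end{equation}

Now fix $A_0$, which we may take to be diagonal with its nontrivial entries first. The $u_i$ are independent, with density $\det(A_0)^{1/2}(\omega^\top A_0\omega)^{-p/2}$ relative to a uniform unit vector $\omega$. So
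\[
\EE e^{\frac p2u_1^\top Hu_1}=\det(A_0)^{1/2}\,\EE\big[e^{\frac p2\omega^\top H\omega}(\omega^\top A_0\omega)^{-p/2}\big].
\]
Realize $\omega$ by normalizing the first $p$ terms of a standard Gaussian sequence $\zeta$. The integrand converges almost surely to $\exp(\frac12\zeta^\top(H-A_0+I)\zeta)$. By Lemma~\ref{lem:point} it is at most $(\omega^\top g(A_0)\omega)^{-p/2}$. This majorant and its limit $\exp(-\frac12\zeta^\top(g(A_0)-I)\zeta)$ both have mean $\det g(A_0)^{-1/2}$. By generalized dominated convergence,
\[
\EE e^{\frac p2u_1^\top Hu_1}\to\det(I-HA_0^{-1})^{-1/2}.
\]
By Markov's inequality and \eqref{eq:chi}, the event \eqref{eq:chernoff} has probability at most
\begin{equation}\label{eq:A0}
\exp\Big(-\frac n2\big(\tr\tphi(A_0)-O(\delta)-o(1)\big)\Big).
\end{equation}

We sum \eqref{eq:A0} over the relevant $A_0$, all of which have $f(A_0)=\eps+O(\delta)$. In case (a), Lemma~\ref{lem:rate} with $\gamma=0$ gives $\tr\tphi(A_0)\ge2\cE_0(\eps)-O(\delta)$. Since $\cE=n\cE_0(\eps)+o(n)$, this proves (a).

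In case (b), $\kappa(A_0)<2$ and $1$ is an eigenvalue of $A_0$, so $\tphi(A_0)=\phi(A_0)$. If the columns of $X$ were drawn from $N(0,A_0)$, then $W\approx_\delta A_0$ would have probability tending to $1$. That law has relative entropy $\frac n2\tr\phi(A_0)=O(n)$ with respect to the true one. By the entropy inequality,
\[
\Pr[f(W)\ge\eps-O(\delta)]\ge\Pr[W\approx_\delta A_0]\ge e^{-\frac n2\tr\phi(A_0)-o(n)} .
\]
Comparing with \eqref{eq:A0} proves (b).
\end{proof}

\subsection{Proportionally many samples}

Now let $\gamma_\infty>0$. Let $\mu$ be the Marchenko--Pastur law of ratio $\gamma_\infty$, and let $G(z)=\int(z-x)^{-1}d\mu(x)$. Replacing $\gamma$ by $\gamma_\infty$ in $\psi$, $h$ or $\Lambda$ will cost only $e^{o(n)}$, so in the next theorem and lemma we identify the two. Eigenvalues are listed in decreasing order, and $V$ is a uniformly random $p\times k$ matrix with orthonormal columns.

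We need the asymptotics of spherical integrals. The rank one case is due to \cite{GM05}. The following is \cite[Propositions 1 and 14]{GH22}, specialized to $\mu$ and written in terms of the $\theta$-derivative of the limit.

\begin{thm}[Guionnet and Husson]\label{thm:GH}
Let $A_p$ be deterministic symmetric matrices whose empirical spectral measures converge to $\mu$. Let $\Theta=\diag(\theta_1,\dots,\theta_k)$, with $\theta_1\ge\dots\ge\theta_l\ge0>\theta_{l+1}\ge\dots\ge\theta_k$. Suppose that the $l$ largest eigenvalues of $A_p$ converge to $a_1\ge\dots\ge a_l$ above the support of $\mu$, and the $k-l$ smallest converge to $a_{l+1}\ge\dots\ge a_k$ below it. Suppose also that the norms are bounded. Then
\[
\frac2n\log\EE e^{\frac n2\tr\Theta V^\top A_pV}\to\sum_j\int_0^{\theta_j}m(t,a_j)\,dt,
\qquad
m(t,a)=\begin{cases}\frac1{1-t},&|t|<\gamma|G(a)|,\\[2pt]a-\frac\gamma t,&\text{otherwise.}\end{cases}
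\]
\end{thm}

\begin{lem}\label{lem:spherical}
Fix $k$ and $C$. If the $A_p$ have spectrum in $[1/C,C]$ and their empirical spectral measures converge to $\mu$, then
\[
\EE e^{\frac n2\tr\psi(V^\top A_pV)}\le\exp\Big(\frac n2\sum_{j\le k}h(\lambda_j(A_p))+o(n)\Big).
\]
\end{lem}
\begin{proof}
The function $\psi$ is convex, and $\psi(1)=\psi'(1)=0$. The inverse of $\psi'$ is
\[
q(t)=\frac\gamma{\gamma-t}\quad(t\le\gamma/2),\qquad q(t)=\frac{2-\gamma}{1-t}\quad(\gamma/2\le t<1).
\]
The Legendre transform of $\psi$ is therefore $\psi^*(\theta)=\int_0^\theta q$.

For $B=V^\top A_pV$, we have $\tr\psi(B)=\tr\Theta B-\tr\psi^*(\Theta)$ with $\Theta=\psi'(B)$, and this $\Theta$ lies in a fixed compact set. By taking a finite net it suffices to treat one $\Theta$, and by invariance of $V$ we may take it diagonal. After passing to a subsequence and moving the extreme eigenvalues outward by an arbitrarily small amount, Theorem~\ref{thm:GH} applies. It remains to show that, for $a>0$ and $\theta<1$,
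\[
\int_0^\theta\big(m(t,a)-q(t)\big)\,dt\le\begin{cases}0,&\theta<0,\\h(a),&\theta\ge0.\end{cases}
\]

For $t<0$, both $1/(1-t)$ and $a+\gamma/|t|$ are at least $q(t)=1/(1+|t|/\gamma)$. This settles the case $\theta<0$.

For $t>0$ we have $q(t)\ge1/(1-t)$, so the integral is at most
\[
h_1(a)=\int_0^1\big(a-\gamma/t-q(t)\big)_+\,dt .
\]
Here $h_1(1)=0$, and $h_1'(a)$ is the length of the set $S=\{t\in(0,1):\gamma/t+q(t)\le a\}$. Suppose $S$ is nonempty. Then $S\subset[t_-,t_+]$, where $t_\pm$ are the roots of $\gamma/t+1/(1-t)=a$. These satisfy $t_+-t_-=R(a)/a$.

The function $\gamma/t+q(t)$ decreases on $(0,\gamma/2]$, so the largest $t\in S$ is at least $\gamma/2$. For this $t$,
\[
a(1-t)\ge2-\gamma+\gamma\Big(\frac1t-1\Big)\ge2-\gamma+\gamma\Big(\frac1{t_+}-1\Big)=1-\gamma+a(1-t_+).
\]
Hence $t\le t_+-(1-\gamma)/a$. It follows that $h_1'(a)\le(R(a)-1+\gamma)_+/a$, and so $h_1\le h$.
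\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} when $\gamma_\infty>0$]
\emph{Step 1: absorbing the weights.} On $\Omega'$ we now have $|\xi|^2=O(1)$. Apply Lemma~\ref{lem:split} to get $\tau$. Let $\mathcal B=\{i:|\xi_i|\ge\tau\}$ and $k=|\mathcal B|=O(\tau^{-2})$. Round each $\xi_i$ toward zero to a multiple $\xi_i'$ of $\tau^3$. Only $O_\delta(1)$ of the $\xi'_i$ are nonzero, so there are polynomially many choices of $(\tau,\mathcal B,\xi')$. Fix one.

On the corresponding part of $\Omega'$, the matrix $Y'=Xe^{\Xi'/2}$ has leverage scores $\approx_{3\tau^3}\gamma$. Moreover $Y'Y'^\top/n$ lies in the set $\mathcal A$ of matrices with spectrum in $[1/C,C]$ and $f=\eps+O(\delta)$.

Let $y_i'$ be the columns of $Y'$, and put $t_i=|y_i'|^2/p$. The density of $Y'$ relative to the standard Gaussian is
\[
\exp\Big(\frac p2\sum_i\big[(1-e^{-\xi_i'})t_i-\xi_i'\big]\Big)\le\exp\Big(\frac p2\sum_{i:\,\xi_i'\ne0}\phi(t_i)\Big).
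\]
On our event $\log t_i=\xi_i'+o(1)$, so the indices outside $\mathcal B$ contribute $O(\delta)$ to the last sum. Relabel the indices in $\mathcal B$ as $1,\dots,k$. We conclude that
\begin{equation}\label{eq:tilt}
\Pr[\Omega']\le e^{O(\delta)n+o(n)}\max_{\tau,k}\EE\big[\mathbf 1_{\mathcal C}\,e^{n\Gamma/2}\big],\qquad\Gamma=\gamma\sum_{i\le k}\phi(|x_i|^2/p).
\end{equation}
Here $\mathcal C$ is the event that $W\in\mathcal A$ and that the first $k$ leverage scores of $X$ are $\approx_{3\tau^3}\gamma$.

\emph{Step 2: integrating out the cluster.} Write the first $k$ columns of $Q$ in polar form as $V(\gamma F)^{1/2}$. Then $W$, $V$ and $F$ are independent, and $V$ is uniform. Put $B=V^\top WV$ and $u_i=F^{1/2}e_i$. For $i\le k$, the $i$th leverage score is $\gamma|u_i|^2$, and $|x_i|^2/p=u_i^\top Bu_i$. Since $k\tau^3=O(\delta)$, Lemma~\ref{lem:det} shows that on $\mathcal C$
\[
\Gamma-J\le\tr\psi(B)+O(\delta).
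\]

The matrix $\gamma F$ has a matrix Beta distribution \cite[Theorem 3.3.1]{Mui82}. So $F$ has density proportional to
\[
(\det F)^{(p-k-1)/2}(\det F')^{(n-p-k-1)/2}=e^{-nJ/2}(\det F\det F')^{-(k+1)/2}
\]
on a bounded set. Integrating near $F=I$ shows that the normalizing constant is at least $e^{-o(n)}$. Since $\det F$ and $\det F'$ are bounded above, the density is at most $e^{o(n)}e^{-(n-C_k)J/2}$ for a constant $C_k$. Also $\Gamma=O(k)$ on $\mathcal C$. Integrating over $F$, we may therefore replace the expectation in \eqref{eq:tilt} by
\[
\EE\big[\mathbf 1_{W\in\mathcal A}\,e^{\frac n2\tr\psi(V^\top WV)}\big].
\]

\emph{Step 3: the eigenvalues.} Let $\mathcal A'\subset\mathcal A$ consist of the matrices whose empirical spectral measure is within a slowly vanishing distance of $\mu$. The last integrand is $e^{O(kn)}$, so by Lemma~\ref{lem:eigs}(i) the contribution of $\mathcal A\setminus\mathcal A'$ is negligible. Lemma~\ref{lem:spherical} holds along every sequence in $\mathcal A'$, hence uniformly. It gives
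\[
\Pr[\Omega']\le e^{O(\delta)n+o(n)}\max_k\EE\Big[\mathbf 1_{W\in\mathcal A'}\exp\Big(\frac n2\sum_{j\le k}h(\lambda_j(W))\Big)\Big]+e^{-2Mn}.
\]

In case (b), matrices in $\mathcal A'$ have $\kappa<2$ and $\lambda_p<1$. So $h$ vanishes on their spectrum, and the expectation is at most $\Pr[f(W)\ge\eps-O(\delta)]$.

In case (a), split the range of $(\lambda_1,\dots,\lambda_{k+1},\lambda_p)$ into finitely many small boxes, and apply Lemma~\ref{lem:eigs}(ii) to each. Since $0\le h\le\Lambda$, the expectation is at most
\[
\exp\Big(-\frac n2\inf\big[(\Lambda-h)(a)+(\Lambda-h)(b)\big]+o(n)\Big),
\]
where the infimum is over $\frac{a-b}{a+b}\ge\eps-O(\delta)$. By Lemma~\ref{lem:rate} this is $e^{-\cE+O(\delta)n+o(n)}$.
\end{proof}

\appendix

\section{Wishart matrices}\label{app:wishart}

Rescale the eigenvalues of $W$ by $\lambda=1+\gamma+\sqrt\gamma\,y$. If $p\to\infty$ and $\gamma\to\gamma_\infty<1$, the empirical measure $\nu_p$ of the $y$'s converges in probability to a law $\nu$ with support $[-2,2]$. This is a rescaled Marchenko--Pastur law \cite{MP67}, or the semicircle law if $\gamma_\infty=0$ \cite{BY88}. Together with \cite{DS01}, this shows that the extreme $y$'s converge to $\pm2$. The next proof follows the method of \cite{BDG01} and \cite[Section 2.6.2]{AGZ10}.

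\begin{lem}\label{lem:eigs}
Suppose $p\to\infty$ and $\gamma\to\gamma_\infty<1$. Fix $k$ and $M'$.
\begin{enumerate}
\item[(i)] For each weak neighborhood of $\nu$, the probability that $\nu_p$ lies outside it is $e^{-\omega(p)}$.
\item[(ii)] For Borel $D\subset(0,\infty)^k$, the probability that some $k$ eigenvalues with distinct indices form a point of $D$ is at most
\[
\exp\Big(-\min\Big\{M'p,\ \frac n2\inf_{x\in D}\sum_j\Lambda(x_j)\Big\}+o(p)\Big).
\]
\item[(iii)] Let $a\ge(1+\sqrt\gamma)^2$ and $b\le(1-\sqrt\gamma)^2$ both be $1+O(\sqrt\gamma)$, with $b$ bounded away from $0$. Then $\Pr[\lambda_1\ge a,\ \lambda_p\le b]\ge e^{-\frac n2(\Lambda(a)+\Lambda(b))-o(p)}$.
\end{enumerate}
\end{lem}
\begin{proof}
For a compactly supported Lipschitz $\varphi$, Mirsky's inequality shows that $\int\varphi\,d\nu_p$ is an $O(1/p)$-Lipschitz function of $X$. Gaussian concentration gives (i).

The unordered $y$'s have density proportional to $\prod_{i<j}|y_i-y_j|\prod_ie^{-p\Phi_p(y_i)}$. Here $p\Phi_p=\frac n2\lambda-\frac{n-p-1}2\log\lambda$ up to an additive constant, so
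\[
\Phi_p'(y)=\frac{y+2\sqrt\gamma+(np)^{-1/2}}{2\lambda}.
\]
Thus $\Phi_p$ converges locally uniformly to some $\Phi$ on the region where the limiting $\lambda$ is positive. It is uniformly large near $\lambda=0$.

Put $U(y)=\Phi(y)-\int\log|y-z|\,d\nu(z)$. The formula for the Stieltjes transform of $\nu$ gives $U'(y)=\operatorname{sign}(y)\sqrt{(y^2-4)_+}/(2\lambda)$. Choose the constant so that $U=0$ on $[-2,2]$. Then $pU=\frac n2\Lambda+o(p)$ locally uniformly.

By (i) and \cite{DS01}, outside an event of probability $e^{-M'p}$ all the $y$'s lie in a fixed interval $[-C,C]$ and $\nu_p$ is $o(1)$-close to $\nu$. Condition on $y_{k+1},\dots,y_p$ having these properties. The conditional density of $y_1,\dots,y_k$ is proportional to
\begin{equation}\label{eq:cond}
\prod_{i<j\le k}|y_i-y_j|\prod_{j\le k}e^{-pU_p(y_j)},\qquad U_p(y)=\Phi_p(y)-\frac1p\sum_{l>k}\log|y-y_l| .
\end{equation}
Truncating the logarithm from below shows that $U_p\ge\min\{U,M'\}-o(1)$ on $[-C,C]$. The function $z\mapsto\int_{-2}^2\log|y-z|\,dy$ is continuous, so $\int_{-2}^2U_p\to0$. By Jensen's inequality on $[-2,2]^k$, the integral of \eqref{eq:cond} is at least $e^{-o(p)}$. A union bound over the indices gives (ii).

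For (iii), take $k=2$. With probability $1-o(1)$, all the $y$'s lie in an interval $[-2-o(1),2+o(1)]$ and $\nu_p$ is $o(1)$-close to $\nu$. Given such $y_3,\dots,y_p$, the expression \eqref{eq:cond} is at most $e^{o(p)}$ when $y_1,y_2$ lie in that interval. On compact sets away from $[-2,2]$ we have $U_p\to U$ uniformly. Compare the mass of that square with the mass of a small box just beyond the point corresponding to $(a,b)$, and let the box shrink to this point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wishart}]
The convergence of the extreme $y$'s gives $\rho(W)/\eps_*\to1$. Let $W_2$ be the leading $2\times2$ block of $W$. By the eigenvalue density above, $\rho(W_2)$ has density proportional to $x(1-x^2)^{(n-3)/2}$. Hence
\[
\Pr[\rho(W)\ge\eps]\ge\Pr[\rho(W_2)\ge\eps]=(1-\eps^2)^{(n-1)/2}.
\]

Suppose first that $n\eps^2/p\to\infty$. Then $\cE=-\frac n2\log(1-\eps^2)+o(n\eps^2)$, so the lower bound is proved. Given the spectrum of $W$, with probability at least $(c\delta)^{2p}$ the vectors $e_1,e_2$ are within $\delta$ of the two extreme eigenvectors. In that case
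\[
\rho(W_2)\ge\frac{W_{11}-W_{22}}{W_{11}+W_{22}}\ge(1-2\delta^2)\rho(W).
\]
This gives the upper bound on letting $\delta\to0$.

Otherwise we may assume $n\eps^2=O(p)$. The upper bound follows from Lemma~\ref{lem:eigs}(ii) with $k=2$ and Lemma~\ref{lem:rate}. The lower bound follows from Lemma~\ref{lem:eigs}(iii) with $a,b=(1+\gamma)(1\pm\eps)$.
\end{proof}

\section{Small errors}

The linearization below is in the spirit of D\"umbgen \cite{Dum98}, who treated typical samples.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Since $\eps\to0$, events of probability $e^{-\Omega(n)}$ may be discarded. Recall that $n\eps^2\ge p$. By \cite{LR25}, except with probability $e^{-2Mn\eps^2}$, the matrix $A=T^{-1}-I_p$ has norm $O(\eps)$, with a constant depending on $M$. As $\tr T=p$, we have $\tr A=O(p\eps^2)$.

Put $S=\gamma\sum_iv_iv_i^\top$ and $q_i=1/v_i^\top T^{-1}v_i=1+O(\eps)$. Then $T-S=\gamma\sum_i(q_i-1)v_iv_i^\top$, and $\|S\|_{op}=O(1)$. We show that $T$ and $W$ are both close to $S$.

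\emph{The weights are nearly constant on average.} Writing $\|\cdot\|_1$ for the trace norm,
\[
\frac1n\sum_i|q_i-1|\le\|A\|_{op}\max_{\sigma\in\{\pm1\}^n}\Big\|\frac1n\sum_i\sigma_i\Big(v_iv_i^\top-\frac{I_p}p\Big)\Big\|_1+O(\eps^2).
\]
For fixed $\sigma$, the trace norm has mean at most $\sqrt\gamma$, because $\|\cdot\|_1\le\sqrt p\|\cdot\|_F$. It is also $2/\sqrt n$-Lipschitz in $v$. By concentration and a union bound, the maximum is at most $\sqrt\gamma+O(p^{-1/2})$ except with probability $e^{-n}$. So $\frac1n\sum_i|q_i-1|=o(\eps)$.

\emph{Comparison of $T$ and $S$.} Fix a large $L$. For a unit vector $a$ let
\[
s(a)^2=\frac1n\sum_i\big(\sqrt p\,|\langle a,v_i\rangle|-L\big)_+^2 .
\]
Then $\EE s(a)^2\le3/L^2$. The function $s(a)$ is $\sqrt\gamma$-Lipschitz in $v$ and $\|S\|_{op}^{1/2}$-Lipschitz in $a$. A $1/L$-net of the sphere has $e^{o(n)}$ points, so $\sup_as(a)=O(1/L)$ except with probability $e^{-\Omega(n)}$. Using $z^2\le2L^2+2(z-L)_+^2$ for $z\ge0$, we get
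\[
\|T-S\|_{op}\le2L^2\cdot o(\eps)+O(\eps/L^2)\le\delta\eps
\]
once $L$ is large enough.

\emph{Comparison of $W$ and $S$.} For a unit vector $a$, the quantity $a^\top(W-S)a$ is the average of $n$ independent copies of
\[
\zeta=(r_1^2/p-1)\,p\langle a,v_1\rangle^2=\langle a,x_1\rangle^2-p\langle a,v_1\rangle^2 .
\]
We have $\EE\zeta=0$, $\EE\zeta^4=O(p^{-2})$ and $\EE e^{c|\zeta|}=O(1)$. By Cauchy--Schwarz, for small $|\theta|$,
\[
\EE e^{\theta\zeta}\le1+\theta^2\EE\zeta^2e^{|\theta\zeta|}\le e^{O(\theta^2/p)}.
\]
Take $\theta=\pm(2M+4)\eps/\delta$ in Markov's inequality, and a union bound over a $1/4$-net with $9^p\le e^{3n\eps^2}$ points. This gives $\|W-S\|_{op}\le2\delta\eps$ except with probability $e^{-2Mn\eps^2}$.

Thus $\|T-W\|_{op}\le3\delta\eps$. Since $T=I_p+o(1)$, we get $T\approx_{4\delta\eps}W$, and rescaling $\delta$ completes the proof.
\end{proof}

\end{document}
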